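# On-line Learning of Rectangles Beyond the Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auer showed that $d$-dimensional rectangles, $d\ge2$, can be learned with rectangles as hypotheses exactly when the fraction $r$ of noisy counterexamples is below $1/(d+1)$. His model bounds this fraction only for the complete sequence. We ask what lies beyond the threshold when the bound holds for every prefix. Learning is then possible for all $r<1$, and we determine how its cost grows with the side length $n$ of the domain. For fixed $d\ge3$ the number of counterexamples is $\Theta(\log n)$ for $r<1/(d+1)$, $n^{\Theta(1)}$ for $1/(d+1)\le r<1/3$, $n^{\Theta(\log n)}$ for $r=1/3$, and $2^{n^{\Theta(1)}}$ for $r>1/3$. Thus polynomial learning has a threshold of its own, which does not depend on the dimension. The plane differs only at $r=1/3$, where the cost is polynomial.

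## 1 Introduction

A deterministic learner has to find a target $T$ in a finite class $\mathcal T$ of sets. In round $q$ it proposes a hypothesis $H_q\in\mathcal T$ and is given a point $x_q$ as an alleged counterexample (CE). The CE is *positive* if $x_q\notin H_q$ and *negative* otherwise. It is *noisy for $T$* if $H_q$ and $T$ agree on $x_q$, and *correct for $T$* otherwise. Let $L_T(q)$ be the number of CEs among the first $q$ that are noisy for $T$.

Auer [Aue93] defines $\mathrm{LC}(\mathcal T,r)$ as the supremum of the lengths $Q$ of sequences that can be presented to an optimal learner with $L_T(Q)\le rQ$ for some $T$. He points out that prefixes need not obey this bound. His impossibility proof for rectangles depends on this freedom, because it chooses the target anew for every $Q$. We ask what remains of the impossibility if the environment must respect its noise rate at all times.

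**Definition 1.1 (Prefix learning complexity)** *Let $0<r<1$. A target $T$ is* alive *after round $Q$ if $L_T(q)\le rq$ for all $q\le Q$, and* dead *otherwise. We set*
$$\mathrm{PLC}(\mathcal T,r)=\min_{\text{learners}}\ \sup\{Q:\text{ some }x_1,\dots,x_Q\text{ leave some }T\in\mathcal T\text{ alive}\}.$$

**Remark 1.2** *Clearly $\mathrm{PLC}\le\mathrm{LC}$. We call $s_T(q)=q-L_T(q)/r$ the* credit *of $T$. A target is alive as long as its credit has never been negative. Since $s_T(q)\le q$, a live target with credit $C$ shows that at least $C$ rounds have been played.*

Prefix-bounded lies are a classical subject in searching; see [AD91, BK93, DTUW19] and the survey [Pel02]. The closest precedent is due to Spencer and Winkler [SW92]. For arbitrary yes–no questions, they showed that imposing the bound on all prefixes moves the threshold from $1/3$ to $1/2$. In both of these games, $O(\log n)$ questions suffice below the threshold and no number suffices above it. For rectangles we will see that the range of logarithmic learning stays the same, while several new regimes appear above it.

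## 2 The general case

Every CE to the target itself is noisy. This has the following consequence.

**Theorem 2.1** *For every finite class and every $r<1$ we have $\mathrm{PLC}(\mathcal T,r)\le|\mathcal T|(1-r)^{-|\mathcal T|}$.*

Let $K\ge2$ be an integer. Call $\mathcal T$ *$K$-balanced* if, for all nonnegative weights on $\mathcal T$, there is a hypothesis to which every CE is noisy for at least a fraction $1/K$ of the weight.

**Theorem 2.2** *If $\mathcal T$ is $K$-balanced, then*

(a) $\mathrm{LC}(\mathcal T,r)\le 2K\ln|\mathcal T|/(1-rK)^2$ *for $r<1/K$,*

(b) $\mathrm{PLC}(\mathcal T,1/K)\le16K^2|\mathcal T|^4$.

*For $d\ge2$ the $d$-dimensional rectangles are $(d+1)$-balanced.*

Part (a) and the last statement are standard and are included for completeness. They combine weighted majority [LW94] with the Helly-type argument used in [BCGS02, HLM21]. Both theorems are proved in Section 7.

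## 3 Rectangles

Let $\mathcal R_n^d$ consist of the sets $\prod_{i=1}^d\{c_i^-,\dots,c_i^+\}$ with $0\le c_i^-,c_i^+\le n-1$. It contains $\emptyset$ and has at most $n^{2d}$ members. We assume $n,d\ge2$.

Without noise, $O(d^2\log n)$ CEs suffice [CM92]. Auer proved that $\mathrm{LC}(\mathcal R_n^d,r)$ is finite if and only if $r<1/(d+1)$, and noise-tolerant learning was later extended to intersection-closed classes [AC98]. By Auer's lower bound, no guarantee in terms of the total number of noisy CEs can give a finite bound for $r\ge1/(d+1)$. Our main result covers all of this range.

**Theorem 3.1** *Fix $d\ge3$ and $r$. As $n\to\infty$,*
$$\mathrm{PLC}(\mathcal R_n^d,r)=\begin{cases}\Theta(\log n)&\text{if }0<r<1/(d+1),\\ n^{\Theta(1)}&\text{if }1/(d+1)\le r<1/3,\\ n^{\Theta(\log n)}&\text{if }r=1/3,\\ 2^{n^{\Theta(1)}}&\text{if }1/3<r<1.\end{cases}$$
*For $d=2$ the same holds, except that $\mathrm{PLC}(\mathcal R_n^2,1/3)=n^{\Theta(1)}$.*

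This follows from Theorems 2.1 and 2.2 together with the next four theorems. Constants may depend on $d$ and $r$, except in Theorem 3.3, where they depend only on $r$.

**Theorem 3.2** *We always have $\mathrm{PLC}(\mathcal R_n^d,r)=\Omega(\log n)$. If $r\ge1/(d+1)$, then $\mathrm{PLC}(\mathcal R_n^d,r)=\Omega(n^{1/d})$.*

**Theorem 3.3** *Fix $r<1/3$. Then $\mathrm{PLC}(\mathcal R_n^d,r)\le n^{2^{O(d\log d)}}$. If $d$ and $n$ exceed a constant, then also $\mathrm{PLC}(\mathcal R_n^d,r)\ge n^{2^{\Omega(d)}}$.*

**Theorem 3.4** *If $d\ge3$, then $\mathrm{PLC}(\mathcal R_n^d,1/3)=n^{\Theta(\log n)}$.*

**Theorem 3.5** *Let $k=\lfloor d/2\rfloor$ and $1\le j\le k$. If $r>k/(3k-j+1)$, then $\mathrm{PLC}(\mathcal R_n^d,r)\ge2^{\Omega(n^j)}$. If $r<d/(3d-1)$, then $\mathrm{PLC}(\mathcal R_n^d,r)\le2^{O(n\log n)}$.*

Thus for fixed $r<1/3$ the degree of the polynomial grows like $2^{d^{1+o(1)}}$. Taking $j=1$ in Theorem 3.5 shows that the complexity just above $1/3$ is $2^{n^{1+o(1)}}$.

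The two thresholds have different causes. Below $1/(d+1)$ the learner can drive down all credits at once. Above it the learner must let some targets gain credit while it eliminates others. A Ramsey argument shows that, in any dimension, it can find three large groups of targets and a hypothesis to which every CE is noisy for one entire group. This eliminates a group quickly as long as $r<1/3$.

## 4 The algorithm COVER (Proof of the upper bounds)

Put $D=2d$, and let $\sigma$ range over the $D$ *directions* $x\mapsto\pm x_i$. Represent each target by the vector $t\in\mathbf Z^D$ with entries $c_i^+$ and $-c_i^-$, fixing one such vector for $\emptyset$. The target is then $\{x:\sigma(x)\le t_\sigma\text{ for all }\sigma\}$.

A *$\theta$-cover* in a set $V$ of targets is a list of subsets $V_0,V_1,\dots,V_m\subseteq V$, not necessarily disjoint, with the following property. For every $\sigma$, at least $\theta m$ indices $i\ge1$ satisfy
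$$t'_\sigma\le t_\sigma\quad\text{for all }t'\in V_i,\ t\in V_0.$$
Its *density* is $\min_{i\ge0}|V_i|/|V|$.

**Lemma 4.1** *Every nonempty set $V$ of targets contains*

(a) *a $\frac12$-cover whose density is at least a positive constant depending only on $d$,*

(b) *for each fixed $\theta<\frac12$, a $\theta$-cover of density at least $2^{-O(d\log d)}$.*

Part (a) is a positive-fraction Erdős–Szekeres statement of the kind proved in [BV98, SZ21]. We derive both parts from one construction.

**Proof.** Let $\nu$ be the distribution of $t+u$, where $t\in V$ and $u\in[0,1)^D$ are uniform and independent. A *cell* $Z$ is a product of half-open intervals with $\nu(Z)>0$. Let $V(Z)$ be the set of $t\in V$ for which $t+[0,1)^D$ meets $Z$. Then $|V(Z)|\ge\nu(Z)|V|$. Write $Z'<_\sigma Z$ if the $\sigma$-interval of $Z'$ lies entirely to the left of that of $Z$. This implies $t'_\sigma\le t_\sigma$ for all $t'\in V(Z')$ and $t\in V(Z)$.

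Given an integer $g$, cut a cell along the first coordinate into $g$ parts of equal measure. Cut each part in the same way along the second coordinate, and so on. This produces $g^D$ *children* of equal measure.

For each $\sigma$, the $\sigma$-intervals of two independent random children overlap with probability at most $2/g$. Indeed, condition on the choices in the earlier coordinates. The two intervals are then drawn independently from two partitions of one interval into $g$ parts, and at most $2g-1$ of the $g^2$ pairs overlap.

Let $Z_0$ be a cell of measure 1.

(a) Put $M=2^{2^D}+1$ and $g=DM^2$. By a union bound, $Z_0$ has $M$ children no two of which overlap in any coordinate. Every sequence of $p^2+1$ distinct numbers has a monotone subsequence of length $p+1$ [ES35]. Applying this $D$ times, we find three children $Z',Z,Z''$ such that $Z$ lies between the other two in every coordinate. Take $V_0=V(Z)$, $V_1=V(Z')$ and $V_2=V(Z'')$.

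(b) Choose $g$ with $\frac12-\frac2g\ge\theta$, and put $m=\lceil g^2\ln D\rceil$. For $i=1,\dots,m$ let $Z_i$ and $Z_i'$ be independent random children of $Z_{i-1}$. By symmetry, $Z_i'<_\sigma Z_i$ has probability at least $\frac12-\frac1g$ given the earlier choices. By the Azuma–Hoeffding inequality, it holds for fewer than $\theta m$ indices with probability at most $e^{-2m/g^2}\le D^{-2}$.

Some outcome is therefore good for all $\sigma$. Take $V_0=V(Z_m)$ and $V_i=V(Z_i')$. This is a $\theta$-cover because $Z_m\subseteq Z_i$, and its density is at least $g^{-Dm}$. □

**Algorithm COVER:** While there are live targets, repeat the following *stage*.

- Choose a $\theta$-cover $V_0,\dots,V_m$ in the set of live targets, using Lemma 4.1.
- In each round propose the intersection of those members of $V_0$ that are still alive.
- End the stage as soon as one of $V_0,\dots,V_m$ has no live member.

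### 4.1 Analysis

If all covers have density at least $c$, there are $O(c^{-1}d\log n)$ stages. It remains to bound the factor by which a stage increases the elapsed time.

The hypothesis is given by $h_\sigma=\min t_\sigma$, the minimum being over the live members of $V_0$. A negative CE is noisy for all these members. To a positive CE $x$ we assign one direction $\sigma$ with $\sigma(x)>h_\sigma$. It is noisy for every target with $t_\sigma\le h_\sigma$, and hence for all members of at least $\theta m$ of the sets $V_1,\dots,V_m$.

Suppose that rounds $q+1,\dots,q+\ell$ belong to one stage and do not end it. Let them contain $N$ negative and $P$ positive CEs. Since every $V_i$ still has a live member,
$$N\le r(q+\ell),\qquad \theta P\le r(q+\ell).\tag{4.1}$$

**The case $r<1/3$.** Choose $\theta<\frac12$ such that $\lambda=(1+1/\theta)r<1$, and use Lemma 4.1(b). By (4.1) we have $\ell\le\lambda(q+\ell)$. A stage that begins after round $q$ therefore ends by round $q/(1-\lambda)+1$. Each stage multiplies $q+1$ by at most a constant, which gives the upper bound of Theorem 3.3.

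**The case $r=1/3$.** Use Lemma 4.1(a), and let the stage begin after round $q$. As long as it has not ended, (4.1) gives
$$N=\ell-P\ge(q+\ell)/3-q.$$
Hence a live member of $V_0$ has received at most $q$ noisy positive CEs during the stage.

Divide the positive CEs of the stage into at most $Dn$ classes according to the pair $(\sigma,h_\sigma)$. Just before the last CE of a class, some live member of $V_0$ has $t_\sigma=h_\sigma$. All earlier CEs of the class are noisy for this member. So the class has at most $q+1$ elements, and $P\le Dn(q+1)$.

Together with $N\le(q+\ell)/3$ this gives $\ell=O(n(q+1))$. Each of the $O(\log n)$ stages multiplies $q+1$ by $O(n)$, which gives the upper bound of Theorem 3.4.

**The case $r<d/(3d-1)$.** Use Lemma 4.1(a) again. The entries of $h$ never decrease during a stage, so the stage splits into at most $Dn$ periods of constant $h$. Suppose that rounds $q+1,\dots,q+\ell$ lie in one period and do not end it.

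Some direction $\sigma$ is assigned to at least $P/D$ of the positive CEs, and some member of $V_0$ with $t_\sigma=h_\sigma$ is still alive. Thus $N+P/D\le r(q+\ell)$, and by (4.1)
$$\ell=(N+P/D)+(1-1/D)P\le(3-1/d)\,r\,(q+\ell).$$
Since $(3-1/d)r<1$, each of the $O(n\log n)$ periods multiplies $q+1$ by at most a constant. This gives the upper bound of Theorem 3.5. □

## 5 Polynomial and exponential lower bounds

Fix a learner against which all targets are dead after some bounded number of rounds. We may assume that it proposes the whole domain from then on. Because the learner is deterministic, the adversary may randomize and then select any outcome of positive probability. We say that a set of targets *has credit $C$* if all its members are alive with credit at least $C$.

Translate the domain so that it contains $\{-z,\dots,z\}^d$, where $z=\lfloor(n-1)/2\rfloor$. Let $0\le o_i\le z-W$ for all $i$. The *cube of side $W$ at $o$* is the set of targets that contain $\mathbf0$ and satisfy $o_i\le c_i^+<o_i+W$ for all $i$. Its *core* is the rectangle $\prod_i\{0,\dots,o_i\}$. The adversary starts with the cube at $\mathbf0$ whose side $W_0$ is the largest power of two not exceeding $z$.

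If a hypothesis misses a point of the current core, the adversary returns that point. This raises all credits in the cube, and it cannot go on forever. We omit these rounds from the analysis and assume that every hypothesis contains the core.

### 5.1 Proof of Theorem 3.2

To halve a cube, put $x_i=o_i+W/2$. For $A\subseteq\{1,\dots,d\}$ let $\mathcal C_A$ be the subcube in which $c_i^+<x_i$ holds exactly for $i\in A$. Given a hypothesis $H$, let $Z=\{i:x_ie_i\notin H\}$, where $e_i$ is the $i$-th unit vector. The adversary has the following CEs, which are adapted from Auer's proof of his threshold.

- For $i\in Z$, the positive CE $x_ie_i$ is noisy for $\mathcal C_A$ if and only if $i\in A$.
- The negative CE $\sum_{i\notin Z}x_ie_i$ is noisy for $\mathcal C_A$ if and only if $A\subseteq Z$.

**Lemma 5.1** *For $k\le\log_2W_0$ the adversary can reach a cube of side $W_0/2^k$ with credit $k$. If $r\ge1/(d+1)$ and $k\ge2d$, it can reach such a cube with credit $2^{k/d}/4$.*

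**Proof.** Return one of the positive CEs if $Z\ne\emptyset$, and the negative CE otherwise. The CE is noisy for exactly one of $\mathcal C_\emptyset,\mathcal C_{\{1\}},\dots,\mathcal C_{\{d\}}$. Passing to another of these subcubes after one round gains one unit of credit. This proves the first claim.

Now let $r\ge1/(d+1)$, and let the cube have credit $C>d$. Give each of the $d+1$ subcubes a counter that starts at $C$, rises by 1 with a correct CE and falls by $d$ with a noisy one. The counters are lower bounds on the credits, and their sum is constant.

Play until some counter drops below $d$. This must happen, since otherwise the targets stay alive forever. At that moment no counter has been negative, and one exceeds $C+C/d-1$. Passing to its subcube multiplies $C-d$ by at least $1+1/d\ge2^{1/d}$. Starting from $C=2d$ after $2d$ halvings, we obtain the second claim. □

Theorem 3.2 is the case $k=\log_2W_0$.

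### 5.2 Proof of the lower bound in Theorem 3.3

The next lemma says that credit grows exponentially if the learner can threaten only a few groups of targets at a time.

**Lemma 5.2** *For $0<\rho<r$ there are $C_0,\kappa>0$, depending only on $\rho$ and $r$, with the following property. Let $N$ nonempty groups of targets have credit $C\ge C_0$. Suppose that every hypothesis admits a random CE that treats the members of each group alike, and that is noisy with probability at most $\rho$ for all but at most $E\ge1$ exceptional groups. Then the adversary can bring some group to credit $\kappa C2^{\kappa N/E}$.*

**Proof.** Put $\varepsilon=(r-\rho)/3$, $p=\lfloor\varepsilon N/(8E)\rfloor$ and $\ell_i=2^i\lfloor rC/2\rfloor$. Use the random CEs for $\ell_p$ rounds.

Among the first $\ell$ of these rounds, a given group receives at most $\rho\ell+b(\ell)+M(\ell)$ noisy CEs. Here $b(\ell)$ counts the rounds in which the group is exceptional, and $M$ is the martingale obtained by centering the indicators of noise. By Hoeffding's lemma, $\exp(8\varepsilon M(\ell)-8\varepsilon^2\ell)$ is a supermartingale. The maximal inequality gives
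$$\Pr[\exists\ell:M(\ell)>\varepsilon\ell+rC/2]\le e^{-4\varepsilon rC}\le1/2$$
for large $C_0$. Fix an outcome in which at least $N/2$ groups avoid this event.

For each $i=1,\dots,p$, at most $2E/\varepsilon$ groups have $b(\ell_i)>\varepsilon\ell_{i-1}$. This excludes at most $N/4$ groups in total. A remaining group satisfies $b(\ell)\le\varepsilon\ell+rC/2$ for all $\ell\le\ell_p$. It therefore receives at most $(r-\varepsilon)\ell+rC$ noisy CEs in the first $\ell$ rounds, and its credit is at least $\varepsilon\ell/r\ge0$ throughout. At $\ell=\ell_p$ we obtain the claim with $\kappa=\varepsilon/8$, provided $rC_0\ge2$. □

There is a family $\mathcal F$ of $2^{\Omega(d)}$ nonempty subsets of $\{1,\dots,d\}$ such that $|A\cap A'|\le r|A|/2$ for distinct $A,A'\in\mathcal F$. To obtain it, apply the Gilbert–Varshamov bound to words of length $\lfloor d/b\rfloor$ over $b=\lceil4/r\rceil$ letters, and regard a word as a set of position–letter pairs.

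Use the subcubes $\mathcal C_A$, $A\in\mathcal F$, as groups. If $Z$ contains no member of $\mathcal F$, the negative CE is correct for all groups. If $Z\supseteq A\in\mathcal F$, return $x_ie_i$ for a uniformly random $i\in A$. Thus Lemma 5.2 applies with $\rho=r/2$ and $E=1$.

By Lemma 5.1, a constant number of halvings provides credit $C_0$. For large $d$, each of the remaining $\log_2n-O(1)$ halvings multiplies the credit by at least $2^{\kappa|\mathcal F|/2}$. The final credit is $n^{2^{\Omega(d)}}$. □

### 5.3 Proof of the lower bound in Theorem 3.5

We describe a family of targets that will also be used in Section 6. Fix a cube of side $W$. For $a\in\{0,\dots,W-1\}^k$ put
$$y_{2i-1}=a_i,\qquad y_{2i}=W-1-a_i\qquad(i=1,\dots,k).$$
Label some of the $2d$ sides of the core with the numbers $1,\dots,2k$, using each number at least once. The target indexed by $a$ is obtained from the core by moving every side with label $p$ outwards by $y_p$. It belongs to the cube.

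Given $H$, let $\eta_p$ be the least distance by which $H$ extends beyond a side of the core with label $p$. There are two kinds of CEs. In both, all unspecified coordinates are zero.

- Let $\eta_p\le y<W$. The point at distance $y+1$ beyond the side that defines $\eta_p$ is a positive CE. It is noisy if and only if $y_p\le y$.
- Let $S$ be a set of labels that can be represented by sides on distinct axes. The point at distance $\eta_p$ beyond the side representing $p$, for each $p\in S$, is a negative CE. It is noisy if and only if $y_p\ge\eta_p$ for all $p\in S$.

Suppose that $a_i$ ranges over a set $X_i$. The values satisfying $y_{2i-1}\ge\eta_{2i-1}$ and $y_{2i}\ge\eta_{2i}$ form an interval $I_i$ of $X_i$. If $I_i\ne\emptyset$, we obtain two *positive CEs of pair $i$*. One is noisy exactly for $a_i\le\min I_i$, and the other exactly for $a_i\ge\max I_i$.

Now let $k=\lfloor d/2\rfloor$ and $\rho=k/(3k-j+1)<r$. By Lemma 5.1 the adversary reaches a cube of side $W=\Omega(n)$ with credit $C_0$. Give the upper side on axis $p$ the label $p$, for $p\le2k$, and let $a$ take all $W^k$ values. The negative CE that uses all labels is noisy exactly on $B=\prod_iI_i$.

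If $B=\emptyset$, return this negative CE. Otherwise call $a$ exceptional if $a_i$ is an endpoint of $I_i$ for at least $j$ indices $i$. There are $O(W^{k-j})$ exceptional targets. Let $\tau$ be the number of $i$ with $|I_i|=1$.

If $\tau\ge j$, return the negative CE, which is noisy only for exceptional targets. If $\tau<j$, return the negative CE with probability $1-2\rho$, and each positive CE of a pair with $|I_i|>1$ with probability $\rho/(k-\tau)$.

In the latter case at most one CE of each pair used is noisy for any given target. So a target outside $B$ has noise probability at most $\rho$. A non-exceptional target in $B$ has noise probability at most
$$1-2\rho+\rho\,\frac{j-1-\tau}{k-\tau}\le1-2\rho+\rho\,\frac{j-1}k=\rho.$$
Lemma 5.2, with single targets as groups, yields credit $2^{\Omega(n^j)}$. □

**Remark 5.3** *If targets and hypotheses have their lower corner fixed at $\mathbf0$, this lower bound still applies, and Section 4 can be run with $D=d$. For even $d\ge4$ this locates a third threshold exactly. The complexity of that class is $2^{n^{1+o(1)}}$ for $1/3<r<d/(3d-2)$, and at least $2^{\Omega(n^2)}$ for $r>d/(3d-2)$.*

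## 6 A lower bound at the critical rate (Proof of Theorem 3.4)

Let $r=1/3$. A correct CE adds 1 to the credit, and a noisy CE subtracts 2. We use the family of Section 5.3 with $k=2$, and we write $(a,b)$, $X,Y$ and $I,J$ for $(a_1,a_2)$, $X_1,X_2$ and $I_1,I_2$.

On axis $i=1,2,3$ give the lower side the label $i$ and the upper side the label $i+1$. Then any three labels can be represented on distinct axes. To omit the label $p$, use the lower sides on the axes $i<p$ and the upper sides on the axes $i\ge p$. This is the only place where $d\ge3$ is needed.

Put $B=I\times J$. If $B=\emptyset$, some negative CE is correct on all of $X\times Y$. Otherwise there are four negative CEs. Each is noisy exactly on $B$ prolonged in one direction to the border of $X\times Y$, for example on $I\times\{b:b\ge\min J\}$.

**Lemma 6.1** *Let $w$ be sufficiently large and $|X|,|Y|\ge w$. If $X\times Y$ has credit $C\ge w^4$, the adversary can bring a subset $X'\times Y'$ with $|X'|,|Y'|\ge w/50$ to credit $w^{1/3}C$.*

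**Proof.** Put $v=\lfloor w/3\rfloor$, $m=\lceil\sqrt v\rceil$ and $G=\lfloor C\sqrt v/4000\rfloor$. Shrink $X$ and $Y$ to size $3v$, and split them into consecutive thirds $X^1,X^2,X^3$ and $Y^1,Y^2,Y^3$.

A *line* is a row $\{a\}\times Y$ or a column $X\times\{b\}$. It is a *middle line* if $a\in X^2$ or $b\in Y^2$, respectively. The two outer thirds of a middle line are its *ends*. Initially all $2v$ middle lines are *open*. For bookkeeping, the strategy below *charges* lines and *feeds* ends. An end that has been fed $3G$ times is *full*, and its line is then *closed*.

**Adversary strategy.** Make the first of the following moves that applies.

1. *$I$ meets both $X^1$ and $X^3$, and $J$ meets both $Y^1$ and $Y^3$.*

   Return one of the four positive CEs uniformly at random. At most one of them is noisy for any given target on a middle line, so the expected gain of such a target is at least $1/4$.

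2. *$B$ meets fewer than $2m$ open lines.*

   Charge these lines. Return a negative CE that is correct on the ends of all middle lines disjoint from $B$.

   Such a CE exists. This is clear if $B=\emptyset$. If $I$ meets $X^1$, prolong $B$ towards smaller $a$. The added points lie in $X^1\times J$, so they are on no middle row, and their columns meet $B$. The case that $I$ meets $X^3$ is symmetric. If $I\subseteq X^2$, prolong $B$ within $I\times Y$. This set avoids the ends of all columns, and its rows meet $B$.

3. *Otherwise.*

   Choose a set $F$ that contains ends of at least $m$ open lines and has one of the forms
   $$I\times Y^i\ \text{ with }Y^i\cap J=\emptyset,\qquad X^i\times J\ \text{ with }X^i\cap I=\emptyset,\qquad i\in\{1,3\}.$$
   Its existence is shown below. By symmetry let $F=I\times Y^1$. With probability $1/3$ each, return the two positive CEs of pair 1 or the negative CE that is noisy on $I\times\{b:b\ge\min J\}$. Charge the rows $\min I$ and $\max I$, and feed the ends of open lines that are contained in $F$.

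   For a target outside the charged rows, at most one of the three CEs is noisy, and none is if the target lies in $F$. Its expected gain is therefore at least 0, and it is 1 in $F$.

Stop when moves 1 and 2 have been made $G$ times in total, or when at least $v/2$ lines are closed.

To find $F$ in move 3, assume by symmetry that $B$ meets at least $m$ open rows. If $J$ misses $Y^i$ for some $i\in\{1,3\}$, take $F=I\times Y^i$. Otherwise $J\supseteq Y^2$. Since move 1 does not apply, $I$ misses $X^i$ for some $i\in\{1,3\}$. Then $F=X^i\times J$ contains an end of every open column, and there are more than $v/2\ge m$ open columns.

**Charges.** Each middle line is fed at most $6G$ times. So move 3 occurs at most $12vG/m\le12G\sqrt v$ times, and there are at most $13G\sqrt v\le vC$ rounds. The number of charges is at most
$$24G\sqrt v+2mG\le28G\sqrt v\le0.007\,vC.$$
Discard every line that has been charged more than $C/8$ times. At most $v/16$ lines are discarded. For a target on no discarded line, there are at most $C/4$ rounds in which its row or its column is charged.

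**Fluctuations.** For each target, the total gain minus the sum of the conditional expected gains is a martingale. Its increments have conditional variance at most $9/4$. By Kolmogorov's inequality, its absolute value ever reaches $C/4$ with probability at most $36v/C$. There are $9v^2$ targets, and $324v^3<C$. We can therefore fix an outcome in which this happens for no target.

**Credits.** Give each end a *score*, initially 0. Moves 1 and 2 add $1/4$ to it while its line is open, and subtract 2 once its line is closed. Feeding the end adds 1.

Consider a target in this end that lies on no discarded line. In a round in which neither its row nor its column is charged, its expected gain is at least the change of the score. In any other round it falls short by at most 3. Hence at all times its credit is at least
$$C-C/4-3C/4+\text{score}=\text{score}.$$

Suppose first that fewer than $v/2$ lines are closed when the strategy stops. Then moves 1 and 2 have been made $G$ times, and more than $v/2$ rows are open. The scores of their ends have never decreased and are now at least $G/4$. Select the ends of these rows in $X^2\times Y^1$.

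Otherwise there are at least $v/2$ full ends. The score of a full end does not decrease before its line closes. At that time it is at least $3G$, and afterwards it stays at least $G$. At least $v/8$ full ends lie in the same one of the four blocks $X^2\times Y^1$, $X^2\times Y^3$, $X^1\times Y^2$, $X^3\times Y^2$. Select these ends.

In both cases the selected ends form a product of two sets of size at least $v/8$. Removing the discarded lines leaves a product of two sets of size at least $v/16\ge w/50$. Its members have never had negative credit, and they now have credit at least $G/4\ge w^{1/3}C$. □

**Proof of Theorem 3.4.** The upper bound was shown in Section 4.1. Lemma 5.1 with $k=\lfloor\frac12\log_2n\rfloor$ gives a cube of side $\Omega(\sqrt n)$ with credit $\Omega(n^{1/(2d)})$. For large $n$ the assumptions of Lemma 6.1 hold with $w_0=n^{1/(10d)}$. Apply the lemma with $w=w_0,w_0/50,w_0/50^2,\dots$ as long as $w\ge\sqrt{w_0}$. There are $\Omega(\log n)$ applications, and each multiplies the credit by at least $w_0^{1/6}$. The final credit is $n^{\Omega(\log n)}$. □

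## 7 Proof of Theorems 2.1 and 2.2

For Theorem 2.1, go through the targets one by one and propose each until it is dead. A target that is proposed in rounds $q+1,\dots,q'$ and is still alive satisfies $q'-q\le rq'$. So it is dead by round $q/(1-r)+1$. Iterating this $|\mathcal T|$ times gives the bound.

For Theorem 2.2(a), put $\gamma=1-rK$, give $T$ the weight $(1-\gamma)^{L_T(q)}$, and propose the hypothesis provided by balancedness. If $L_T(Q)\le rQ$ for some $T$, then
$$(1-\gamma)^{rQ}\le|\mathcal T|e^{-\gamma Q/K}.$$
The claim follows from $\gamma+(1-\gamma)\ln(1-\gamma)\ge\gamma^2/2$.

For part (b) we use differences of a potential as weights, as in binomial weighting [CFHW96]. A credit $s$ changes to $s+1$ or to $s+1-K$. Put $f(s)=\sqrt{s+K-1}$, and let $\Phi$ be the sum of $f(s_T)$ over the live targets. Give a live target with credit $s$ the weight $\sqrt{s+K}-\sqrt s$, and give dead targets weight 0.

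Let $U_s$ equal $\sqrt s$ with probability $1/K$ and $\sqrt{s+K}$ otherwise. By balancedness, the next value of $\Phi$ is at most the sum of $\mathbf E\,U_{s_T}$ over the targets now alive. We have $\mathbf E\,U_s^2=f(s)^2$ and
$$\operatorname{Var}U_s\ge\frac{K-1}{4(s+K)}\ge\frac1{8f(s)^2},\qquad f(s)-\mathbf E\,U_s=\frac{\operatorname{Var}U_s}{f(s)+\mathbf E\,U_s}\ge\frac1{16f(s)^3}.$$
So $\Phi$ never exceeds its initial value $\Phi_0=\sqrt{K-1}\,|\mathcal T|$. While some target is alive, $\Phi$ falls by at least $1/(16\Phi_0^3)$ per round. There are thus at most $16\Phi_0^4$ such rounds.

Finally, let the rectangles carry weights of total 1. Let $S$ be the set of points $x$ such that the rectangles missing $x$ have weight less than $1/(d+1)$. Let $H$ be the smallest rectangle containing $S$. A positive CE lies outside $S$, so it is noisy for weight at least $1/(d+1)$.

For a negative CE $x$, take a minimal $S'\subseteq S$ whose bounding rectangle contains $x$. By minimality, each $u\in S'$ is, for some $i$, the only point of $S'$ with $u_i\le x_i$ or the only one with $u_i\ge x_i$. If $|S'|\ge3$, no index $i$ can serve two points, since the $i$-th coordinate of a third point would be neither at most nor at least $x_i$. Hence $|S'|\le\max\{2,d\}=d$. The rectangles containing $S'$ have weight at least $1-d/(d+1)$, and $x$ is noisy for all of them. □

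## 8 Conclusion

When the noise rate is enforced on every prefix, Auer's threshold $1/(d+1)$ marks the end of logarithmic learning. Polynomial learning continues up to $1/3$ in every dimension. At exactly $1/3$ the cost is polynomial in the plane and $n^{\Theta(\log n)}$ in all higher dimensions.

Two quantitative questions remain open. One is whether the degree in Theorem 3.3 is $2^{\Theta(d)}$. The other is the exact power of $n$ in $\log\mathrm{PLC}$ for $r\ge d/(3d-1)$.
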